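# Competing with the Best Multisection: Evaluation Counts for Isotone Inclusion Functions in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** An interval branch-and-bound method has to choose the directions, the number and the proportions of its cuts. We study what it costs not to know the best choice. The inclusion function is isotone, the dimension $n$ is fixed, cuts lie on a given grid with $M$ cells, and only inclusion function evaluations are counted. If a lower bound can be proved by recursively cutting the domain into $N$ boxes, then a randomized algorithm, told neither $N$ nor the bound, proves it with $O(N\log(2M/N))$ expected evaluations. This order is optimal. Against arbitrary partitions into $N$ boxes the same bound holds up to a power of $\log\log N$. For $n\ge3$ no deterministic algorithm attains either bound. For $n\ge5$ no algorithm attains them against overlapping covers.

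**Key words:** Branch-and-bound method; Global optimization; Interval arithmetic; Multisection; Competitive analysis

## 1. Introduction

Let $X\subset\mathbb R^n$ be a box, and consider the problem

$$f^*=\min_{x\in X}f(x).$$

An inclusion function $F$ assigns to each box $Y\subseteq X$ an interval $F(Y)\supseteq f(Y)$. We write lb and ub for the ends of an interval, and $w(Y)$ for the longest edge length of $Y$.

DEFINITION 1. $F$ is *isotone* if $Y\subseteq Z$ implies $F(Y)\subseteq F(Z)$.

Csallner, Csendes and Markót [10] asked whether it pays to cut a box into many parts at once. For $\alpha$-convergent $F$, their analysis of splitting the longest edge into a fixed number of equal parts gives error $\varepsilon$ after $O(\varepsilon^{-n/\alpha})$ evaluations. A particular problem may need far fewer boxes. For the natural extension of $x_1-x_1$ on the unit cube, $\lceil1/\varepsilon\rceil$ slabs suffice, while longest-edge splitting produces about $\varepsilon^{-n}$ boxes.

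Behind the comparison of individual rules lies a more basic question: how close can one algorithm come to the best subdivision of every problem? In [10] the information provided by interval arithmetic is considered usually insufficient even for choosing proportions. We show that, up to an unavoidable logarithmic factor, it suffices to match the best directions, numbers and proportions together.

Throughout, $n$ is fixed, and constants in $O$, $\Omega$ and $\Theta$ depend only on $n$. We put $\log=\log_2$ and $\ell(N)=\log\log(16N)$.

### 1.1. SUBDIVISIONS AND THEIR COST

Boxes *overlap* if their interiors meet. A *packing* is a family of nondegenerate, non-overlapping boxes, and a *partition* is a packing with union $X$. At any time in the model algorithm of [10], the listed and the discarded boxes form a partition.

A partition is *guillotine* if it arises by repeatedly cutting one box with an axis-parallel hyperplane. Bisection, multiple bisection and multisplitting yield guillotine partitions under every direction rule.

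Fix finitely many cut positions in each coordinate, for instance the machine numbers. They divide $X$ into $M$ *cells*. A *grid box* is a box that is a union of cells.

DEFINITION 2. A *bounding function* maps grid boxes to values $v(Y)\in\mathbb R\cup\{+\infty\}$, with $v(Y)\ge v(Z)$ whenever $Y\subseteq Z$. Evaluating another nondegenerate box means evaluating the smallest grid box containing it.

The main example is $v=\mathrm{lb}F$ for isotone $F$. For a cell $c$, let $\beta(c)$ be the largest value of an evaluated grid box containing $c$, initially $-\infty$. The *level $y$ is proved* once $\beta(c)\ge y$ for all cells. For $v=\mathrm{lb}F$ this establishes $f^*\ge y$. Evaluated boxes may overlap. Random choices affect the cost, but never the validity of the bound.

DEFINITION 3. $P(y)$ is the least size of a partition into grid boxes of value at least $y$. $G(y)$ is the least size of such a partition that is guillotine.

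We consider only levels for which these exist, so $P(y)\le G(y)\le M$. The two can be far apart: already for $n=3$ there are partitions into $N$ boxes whose guillotine refinements all have $\Omega(N^{4/3})$ parts [13].

### 1.2. EARLIER WORK

Berner [5] proved an optimality property of best-first box selection and tested multisection. Direction rules are studied in [11], and adaptive multisection in [8]. These works compare particular strategies.

For Lipschitz optimization, problem-by-problem near-optimality was obtained by Hansen, Jaumard and Lu [12] in one variable, and by Bachoc, Cesari and Gerchinovitz [4] in general. There the norm prescribes the shape of the regions that an evaluation excludes. Here the useful shapes are unknown.

Black, Mazumdar, Saha and So [6] learn a box partition with a query bound of the same form as ours. Their oracle names the box containing a point. A bounding function need not single out any partition, since many boxes can have good values without belonging to a small one.

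Closest to our setting are the box certificates of Abo Khamis, Ngo, Ré and Rudra [1]. Their dyadic decomposition gives a deterministic baseline: repeatedly evaluate all dyadic grid boxes containing a cell of least $\beta$. Until level $y$ is proved, each repetition costs $O(\log^n2M)$ and settles one of the $O(P(y)\log^n2M)$ dyadic pieces of an optimal partition. The total is $O(P(y)\log^{2n}2M)$.

### 1.3. OUTLINE OF THE RESULTS

We reduce the exponent $2n$ to 1, up to powers of $\ell$ for arbitrary partitions (Theorem 1) and exactly for guillotine partitions (Theorem 2). Theorem 3 shows that the remaining logarithm is necessary. Theorem 4 shows that an exponent growing with $n$ is unavoidable for deterministic algorithms, and also against overlapping covers.

## 2. Reduction to Covering a Measure

### 2.1. THE REWEIGHTING ALGORITHM

DEFINITION 4. A *covering procedure* for a class of partitions receives an integer $N\ge1$ and a probability measure $\mu$ on $X$ with a density. It has *cost* $Q(N)$ and *yield* $\kappa(N)\in(0,1/2]$ if the following hold.

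1. It always uses at most $Q(N)$ expected evaluations.
2. Let $y$ be any level for which the class contains a partition into at most $N$ grid boxes of value at least $y$. With probability at least $1-\kappa/16$, the evaluated boxes of value at least $y$ cover measure at least $\kappa$.

The procedure is not told $y$. We call it inside a reweighting loop of the kind used in [7, 9].

**Reweighting Algorithm**

*Step 1.* Set $N:=1$.

*Step 2.* Give every cell weight 1. Perform Steps 3 and 4 exactly $t=\lceil(4/\kappa)\log(M/N)\rceil$ times, where $\kappa=\kappa(N)$.

*Step 3.* Spread each weight uniformly over its cell, normalize to obtain $\mu$, and call the covering procedure.

*Step 4.* Find the largest $\theta$ such that the cells with $\beta\ge\theta$ carry at least a fraction $\kappa$ of the weight. Halve their weights.

*Step 5.* Evaluate $N$ cells with the smallest $\beta$.

*Step 6.* If $N<M$, set $N:=\min(2N,M)$ and go to Step 2.

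LEMMA 1. *Suppose $Q(N)/\kappa(N)=O(N\ell(N)^c)$ for a constant $c\ge0$. If a partition of size $N^*$ in the class proves level $y$, then the algorithm proves it with $O(N^*\ell(N^*)^c\log(2M/N^*))$ expected evaluations.*

*Proof.* Consider a phase with $N\ge N^*$. By Markov's inequality, with probability at least $3/4$ at most $\kappa t/4$ calls fail. After a successful call $\theta\ge y$. Hence a cell that still has $\beta<y$ before Step 5 has weight at least $2^{-\kappa t/4}$.

The total weight is then at most $M(1-\kappa/2)^t\le M2^{-\kappa t/2}$. So there are at most $M2^{-\kappa t/4}\le N$ such cells. Every cell has value at least $y$, and Step 5 completes the proof of the level.

Compare each phase with the first one having $N\ge N^*$. The phase $d$ places earlier costs $O(2^{-d}(d+1))$ times the asserted bound. The phase $d$ places later costs $O(2^d(d+1)^c)$ times that bound, and is needed with probability at most $4^{-d}$. Both series converge. □

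### 2.2. BASIC BOXES

The *depth* of a family of sets is the largest number of members containing one point.

Let $\nu$ be a finite measure with a density. A *$\sigma$-grid* of a box $B$ consists of at most $\nu(B)/\sigma+2$ hyperplanes per coordinate, including the faces, such that consecutive ones enclose measure at most $\sigma$ of $B$. Rounding a box $R\subseteq B$ inward to this grid loses measure at most $2n\sigma$. The result may be empty.

The next lemma gives one small family that approximates all packings.

LEMMA 2. *Let $W=\nu(X)$ and $0<\sigma\le a\le W$. There is a family of "basic" boxes, with measures in $[\sigma,2a]$ and depth $((a/\sigma)\log(4W/\sigma))^{O(1)}$, that has the following property. In every packing of at most $3W/a$ boxes of measure at most $2a$, each member $R$ contains a basic or empty box $R^-$, and*

$$\sum_R\nu(R\setminus R^-)\le 11n\,\sigma W/a. \tag{1}$$

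*Proof.* Map $X$ to the unit cube by $u_i(t)=\nu\{x:x_i\le t\}/W$. A *window* is the preimage of a product of intervals $[k2^{-l},(k+2)2^{-l}]$, with integers $0\le l\le\log(W/\sigma)$ and $0\le k<2^l$ chosen separately in each coordinate. The windows, counted by these indices, have depth at most $\Gamma=(3+3\log(W/\sigma))^n$.

Take a $\sigma$-grid in each window of measure at most $h_0=4^n\Gamma a^2/\sigma$. The basic boxes are the boxes spanned by these grids that have measure in $[\sigma,2a]$. Their depth is at most $\Gamma(h_0/\sigma+2)^{2n}$.

If $\nu(R)\ge\sigma$, all edges of $u(R)$ have length at least $\sigma/W$. We can therefore assign to $R$ a window containing it whose defining intervals are less than four times as long as those edges. The images of the packing do not overlap, so at most $4^n$ members receive the same window. Thus the measures of the assigned windows sum to at most $4^n\Gamma W$.

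It follows that at most $\sigma W/a^2$ members have a window of measure above $h_0$. Giving them $R^-=\emptyset$ loses at most $2\sigma W/a$. Members of measure below $\sigma$ also get $R^-=\emptyset$. Round the others inward, discarding results of measure below $\sigma$. In these two cases a member loses at most $(2n+1)\sigma$. The total is at most $(6n+5)\sigma W/a$. □

## 3. Arbitrary Subdivisions

Evaluating all basic boxes would waste a power of $\log N$. We construct short lists of boxes, so few that sampling can select a good one.

### 3.1. LAMINAR TYPES AND CONTAINERS

A family of intervals is *laminar* if overlapping members are nested. The following decomposition is in the spirit of Yao's range query structures [18].

LEMMA 3. *Let $\lambda$ be a power of two. There are $2(1+\log\lambda)$ laminar families such that every interval with ends in $\{0,\dots,2^\lambda-1\}$ splits into at most one member of each.*

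*Proof.* For $d=1,2,4,\dots,\lambda$ take the family of intervals

$$[\,k2^{jd},\ k2^{jd}+c2^{(j-1)d}\,],\qquad k\in\mathbb Z,\quad j\ge1,\quad 1\le c<2^d,$$

and also its mirror image. Overlapping members with equal $j$ share an end. For different $j$, one member is a union of aligned blocks and the other lies within one such block. So each family is laminar.

Split a given interval at its integer $z$ divisible by the highest power $2^b$ of two, taking $b=\lambda$ if $z=0$. The right part has length below $2^b$. Write $b=d_1+d_2+\cdots$ with decreasing powers of two. Group the binary digits of that length into blocks of sizes $d_1,d_2,\dots$, starting from the least significant digit. A block of size $d$ starts at a position divisible by $d$. Adding the blocks to $z$, most significant first, gives at most one member of each family. The left part is symmetric. □

Choosing one laminar family for each coordinate defines a *type* of box. We also need the container argument of Kleitman and Winston [15].

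LEMMA 4. *For a family of $b$ boxes and $D\ge1$ there are at most $(b+1)^{b/D}$ subfamilies, called containers, such that every packing in the family lies in one of them. Each box of a container overlaps fewer than $D$ other boxes of that container.*

*Proof.* Fix an ordering and a packing $H$. While some remaining box overlaps at least $D$ other remaining boxes, take the first such box. If it is in $H$, record it and delete it together with all boxes overlapping it. Otherwise delete only that box.

The recorded and the remaining boxes form a container for $H$. At most $b/D$ boxes are recorded, and they determine the whole process. □

### 3.2. TWO PACKINGS IN ONE CONTAINER

Let $\mathcal C$ be a container whose boxes have one type. Let $\mathcal H$ be a nonempty set of packings in $\mathcal C$, each having at most $2N$ members and total $\mu$-measure at least $\varphi>0$. Put

$$\chi=(1+\log(D+1))^{2^n},\qquad \sigma'=\frac{\varphi^2}{2^{n+5}n\chi N},\qquad \kappa_0=\frac{\varphi^2}{2\chi}.$$

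Fix a $\sigma'$-grid in each box. The *list* of $H'\in\mathcal H$ consists of all boxes spanned by the grids of its members. Let $\pi(H,H')$ be the measure covered by those listed boxes that lie inside members of $H$.

LEMMA 5. *There is a distribution of $H'\in\mathcal H$ such that $\mathbb E\,\pi(H,H')\ge\kappa_0$ for every $H\in\mathcal H$.*

*Proof.* By the minimax theorem, it suffices to prove the inequality when $H$ and $H'$ are independent with an arbitrary common distribution. Put $x_A=\Pr(A\in H)$.

We use crossing orders, as Asplund and Grünbaum [3] did for rectangles. For $I\subseteq\{1,\dots,n\}$ write $A\preceq_I B$ if $A_i\subseteq B_i$ for $i\in I$ and $A_i\supseteq B_i$ for $i\notin I$. These relations are transitive. By laminarity, $A$ and $B$ overlap exactly when $A\preceq_I B$ for some $I$. Define

$$u_I(A)=1+\sum_{C\succeq_I A}x_C\in[1,D+1].$$

If $A\preceq_I B\preceq_I C$, then $B$ contains the nondegenerate box $A\cap C$. A packing has at most one such member, so for fixed $A,C$ the corresponding $x_B$ sum to at most 1. Hence

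$$\sum_{B\succeq_I A}x_Bu_I(B)\le\sum_{B\succeq_I A}x_B+\sum_{C\succeq_I A}x_C\le2u_I(A). \tag{2}$$

Colour $A$ by the vector $(\lfloor\log u_I(A)\rfloor)_I$. There are at most $\chi$ colours. Boxes $B$ of the colour of $A$ have $u_I(B)\ge u_I(A)/2$. By (2), those that overlap $A$ have total weight at most $4\cdot2^n$. So the expected number of overlapping pairs in $H\times H'$ of equal colour is at most $2^{n+3}N$.

Let $g_k=\sum x_A1_A$, summed over colour $k$. The intersections of these pairs do not overlap one another, and their expected total measure is

$$\sum_k\int g_k^2\,d\mu\ \ge\ \frac1\chi\Big(\sum_k\int g_k\,d\mu\Big)^2\ \ge\ \frac{\varphi^2}{\chi}.$$

Round each intersection inward to the grid of its member of $H'$. The expected loss is at most $2^{n+3}N\cdot2n\sigma'=\kappa_0$, which leaves at least $\kappa_0$. □

THEOREM 1. *For fixed $n$ there is a randomized algorithm which, for every grid, bounding function and level $y$, proves $y$ with*

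$$P(y)\,\ell(P(y))^{O(1)}\log\frac{2M}{P(y)}$$

*expected evaluations. It is given neither $y$ nor $P(y)$.*

*Proof.* By Lemma 1, we need a covering procedure of cost $N\ell^{O(1)}$ and yield $\ell^{-O(1)}$, where $\ell=\ell(N)$.

Apply Lemma 2 to $\mu$ with $a=1/N$ and $\sigma=a/(22n)$. The basic boxes have depth at most $\Delta=(\log4N)^{O(1)}$, so their number is $b\le\Delta/\sigma=O(N\Delta)$. Apply Lemma 3 to the ranks of their ends in each coordinate. This gives $g=\ell^{O(1)}$ types and splits each basic box into at most one piece of each type.

Suppose $P(y)\le N$. Refine an optimal partition into at most $2N$ boxes of measure at most $a$. By (1), their basic boxes cover measure at least $1/2$. So the pieces of some type form a packing $H$ with at most $2N$ members, measure at least $\varphi=1/(2g)$, and values at least $y$.

Apply Lemma 4 to the pieces of each type, with $D=\lceil\Delta^2\log(b+2)\rceil$. There are $g2^{O(N/\Delta)}$ containers, and $1/\kappa_0=\ell^{O(1)}$. For each container let $\mathcal H$ consist of all its packings of size at most $2N$ and measure at least $\varphi$. Use the same $\sigma'$-grid for a piece in all containers.

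Put $\kappa=\kappa_0/4$. For each nonempty $\mathcal H$, draw $\lceil(2/\kappa_0)\ln(32/\kappa)\rceil$ independent lists according to Lemma 5. Since $\pi\le1$, each draw for the container of $H$ has $\pi\ge2\kappa$ with probability at least $\kappa_0/2$. Hence, except with probability $\kappa/32$, some drawn list covers measure $2\kappa$ by boxes of value at least $y$. Nothing has been evaluated so far.

Now sample $\ell^{O(1)}(1+N/\Delta)$ points from $\mu$, and evaluate every listed box containing one of them. A point lies in at most $\Delta\ell^{O(1)}$ distinct listed boxes, and $\Delta=O(N)$, so this costs $N\ell^{O(1)}$. By Hoeffding's inequality and a union bound, the sample estimates the measure that each list covers at level $y$ to within $\kappa/2$, except with total probability $\kappa/32$.

For each list, find the highest level at which it covers a fraction $3\kappa/2$ of the sample. Choose a list for which this level is greatest, and evaluate its $N\ell^{O(1)}$ boxes. Outside the two exceptional events, that level is at least $y$, and the list covers measure at least $\kappa$ at level $y$. □

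## 4. Guillotine Subdivisions

For guillotine partitions the factor $\ell^{O(1)}$ can be removed. We build a hierarchy of regions and estimate, with very few evaluations, how well each region can be covered.

### 4.1. CLUSTERS

LEMMA 6. *Let $S\subseteq X$ satisfy $a<\mu(S)\le qa$. Let $0<\delta<1$, $\sigma=\delta a/(80n^3)$ and $\nu=\mu|_S$. There is a family of subsets of $S$, called clusters, with measures in $[\sigma,4na]$ and depth $(\log(4q)/\delta)^{O(1)}$, that has the following property. The parts of any guillotine partition, if each has $\nu$-measure at most $a$, can be grouped into classes with unions $U_l$ such that*

$$\sum_l\nu(U_l\,\triangle\,S_l)\le\delta\mu(S) \tag{3}$$

*for suitable clusters or empty sets $S_l$.*

*Proof.* Put $W=\mu(S)$ and take the basic boxes of Lemma 2, of depth $\Delta_0$. Call two of them *linked* if their intersection has $\nu$-measure at least $\sigma$. Each is linked to at most $2a\Delta_0/\sigma$ boxes, including itself.

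A cluster is the intersection of $S$ with the union of at most $2n$ basic boxes that are connected under linking. Such a collection can be traversed from any member by a walk of $4n$ steps. So the clusters have depth at most $\Delta_0(2a\Delta_0/\sigma)^{4n}$.

We next divide the binary tree of the partition into boxes and differences of two boxes, as in [2]. Call a node *heavy* if its measure exceeds $a$. A heavy node without heavy children forms one *region*, of measure in $(a,2a]$. There are at most $W/a$ of these.

The heavy nodes with exactly one heavy child form at most $2W/a$ maximal paths. Along each path, group the light children greedily into consecutive runs of measure in $(a,2a]$, allowing a lighter last run. Each run is also a region. In all there are at most $3W/a$ regions. They do not overlap, and each part lies in one of them.

A run fills the difference of nested boxes $O\supset I$. Its *slabs* are the nondegenerate boxes among

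$$O\cap\{x_i\le\mathrm{lb}I_i\},\qquad O\cap\{x_i\ge\mathrm{ub}I_i\}\qquad(i=1,\dots,n).$$

Each part in the run is separated from $I$ by a hyperplane, so it lies wholly in a slab. Assign it to one such slab. A region of the first kind is its own only slab.

Slabs in the same one of the $2n$ positions form a packing. Applying (1) to each position gives

$$E:=\sum_{\text{slabs }R}\nu(R\setminus R^-)\le22n^2\sigma W/a.$$

Within each region, group the slabs by the linked components of their boxes $R^-$. A slab with $R^-=\emptyset$ forms its own group. For group $l$, let $U_l$ be the union of the assigned parts, and let $S_l=S\cap\bigcup R^-$.

Then $\sum_l\nu(U_l\setminus S_l)\le E$. Almost every point of $S_l\setminus U_l$ lies in a slab $R'$ of another group of the same region. It therefore lies in $R'\setminus R'^-$ or in the intersection of two unlinked boxes. So the sum in (3) is at most

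$$E+2nE+3(2n)^2\sigma W/a\le78n^3\sigma W/a\le\delta W.\qquad\square$$

### 4.2. LOCAL CHOICE OF WEIGHTS

Let $S_1,\dots,S_k\subseteq S$ have positive measures $\mu_i$ and depth at most $\Delta$, where $\Delta\ge2$. Given *defects* $r_i\in[0,2]$, put

$$\Phi(x)=\int_S\Big|1-\sum_ix_i1_{S_i}\Big|\,d\mu+\sum_ix_ir_i\mu_i,\qquad x\in[0,1]^k.$$

We need a near-minimizer whose single coordinates can be computed from few defects. The idea comes from local algorithms for covering programs [16, 17]. The proof is a multiplicative gradient argument, compare [14].

LEMMA 7. *For $0<\delta<1$, a randomized rule produces $x$ with $\mathbb E\Phi(x)\le\min\Phi+\delta\mu(S)$. Once its random choices are fixed, each $x_i$ can be computed from at most $\Delta^T$ defects, where $T=\lceil72(1+2\ln\Delta)/\delta^2\rceil$.*

*Proof.* Put $\eta=\delta/36$ and $x_i^1=1/\Delta$. At time $t$, draw for each $i$ a point $p$ from $\mu$ conditioned on $S_i$, and set

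$$g_i=\operatorname{sign}\Big(1-\sum_{S_l\ni p}x_l^t\Big)-r_i,\qquad x_i^{t+1}=\min\{1,\,x_i^t(1+\eta g_i)\}.$$

Output the average of $x^1,\dots,x^T$. An update uses one defect and at most $\Delta$ previous coordinates, including its own. This gives the locality claim.

Let $x^*$ minimize $\Phi$. From $\Phi(x^*)\le\Phi(0)=\mu(S)$ we get $\sum\mu_ix_i^*\le2\mu(S)$. The potential

$$V_t=\sum_i\mu_i(x_i^t-x_i^*\ln x_i^t)$$

is nonnegative, and $V_1\le(1+2\ln\Delta)\mu(S)$. Truncation at 1 cannot increase it.

The conditional mean of $(-\mu_ig_i)_i$ is a subgradient of $\Phi$ at $x^t$. Since $|g_i|\le3$ and $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$,

$$\mathbb E(V_{t+1}-V_t)\le-\eta\,\mathbb E\big(\Phi(x^t)-\Phi(x^*)\big)+18\eta^2\mu(S).$$

Sum over $t$, divide by $\eta T$, and use convexity. □

### 4.3. THE HIERARCHY

Given $\mu$ and $N$, put $\gamma=10^{-3}$, $\tau=\gamma/N$, $K=80n^3/\gamma$ and $\sigma_0=\tau/(2n+1)$. For $j\ge1$ put

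$$\delta_j=\frac{\gamma}{j(j+1)},\qquad a_j=\tau K^{2^j},\qquad \sigma_j=\frac{\delta_{j+1}a_j}{80n^3}.$$

Then $\sum\delta_j=\gamma$. For $j\ge2$ we have $\sigma_j>a_{j-1}$ and $\tau/a_{j-1}\le\delta_j$.

Let $J\ge1$ be least with $a_J\ge1$. We build a tree of sets, without evaluations, whose root $X$ has *rank* $J$.

- The children of a node $S$ of rank $j\ge2$ are its clusters for $a=a_{j-1}$ and $\delta=\delta_j$.
- The children of a node $S$ of rank 1 are the sets $S\cap A$ of measure at least $\sigma_0$, where $A$ is spanned by a $\sigma_0$-grid of $X$ for $\mu|_S$. Such a node has rank 0, and its *value* is $v(A)$.

For $j\ge2$, Lemma 6 applies with $q=4nK^{2^{j-1}}$. For every $j\ge1$, the children of a node of rank $j$ have measure at least $\sigma_{j-1}$ and depth at most some $\Delta_j=2^{O(j)}$, with $\Delta_j\ge2$.

Fix a threshold $z$, and call a value *good* if it exceeds $z$. We define recursively a number $\rho(S)$ and an unbiased estimator $Z(S)$ of it, called a *probe*. At rank 0, both equal 0 if the value is good, and 1 otherwise.

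To *weight* a node $S$ of rank $j\ge1$, apply Lemma 7 to its children with $\delta=\delta_j$. As the defect of a child, use the average of $k_j$ independent probes, truncated at 2. Let $\Phi_S$ be the function $\Phi$ formed with the exact defects $\rho(S_i)$. For the random weights $x$ just obtained, define

$$\rho(S)=\frac{\mathbb E\,\Phi_S(x)}{\mu(S)},\qquad Z(S)=\Big|1-\sum_{S_i\ni p}x_i\Big|+\sum_{S_i\ni p}x_iZ(S_i).$$

Here $p$ is drawn from $\mu$ conditioned on $S$. Each probe uses a fresh point, fresh weights and fresh probes of the children, all independent. Thus $\mathbb EZ(S)=\rho(S)$.

A probe of rank $j$ lies in $[0,B_j]$, where $B_0=1$ and $B_j=\Delta_j(1+B_{j-1})=2^{O(j^2)}$. We choose $k_j=\lceil(B_{j-1}\Delta_j/\delta_j)^2\rceil$.

A probe computes only the weights it uses. Lemma 7 has $T=O(j^5)$ here, so the cost $q_j$ of a probe satisfies

$$q_j\le(\Delta_j+\Delta_j^{T+1}k_j)\,q_{j-1},\qquad\text{and hence}\qquad q_j=2^{O(j^7)}. \tag{4}$$

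This is negligible beside the doubly exponential ratio $a_j/\tau$.

To compare $\rho$ with the best subdivision, define

$$\operatorname{opt}(S)=\inf_{\mathcal R}\Big(\tau|\mathcal R|+\mu\big(S\setminus\textstyle\bigcup\mathcal R\big)\Big).$$

Here $\mathcal R$ ranges over sets of parts with good values, taken from any guillotine partition of $X$ with arbitrary real cut positions.

LEMMA 8. *Every node of positive rank satisfies $\rho(S)\mu(S)\le\operatorname{opt}(S)+7\gamma\mu(S)$. In particular $\rho(S)\le2$.*

*Proof.* We prove the bound at rank $j$ with $e_j=7(\delta_1+\dots+\delta_j)$ in place of $7\gamma$. The second claim follows because $\operatorname{opt}(S)\le\mu(S)$.

By induction, the exact defects are at most 2. Each estimated defect therefore has mean absolute error at most $\delta_j/\Delta_j$. Since $\sum\mu(S_i)\le\Delta_j\mu(S)$, the expected uniform error in $\Phi_S$ is at most $\delta_j\mu(S)$. Lemma 7 gives

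$$\rho(S)\mu(S)\le\min\Phi_S+3\delta_j\mu(S). \tag{5}$$

Fix $\mathcal R$. If $j=1$, round its members inward and give weight 1 to the resulting children. Each member loses at most $(2n+1)\sigma_0=\tau$. Hence $\min\Phi_S\le\operatorname{opt}(S)$.

If $j\ge2$, refine the partition by parallel cuts until every part has $\mu|_S$-measure at most $a_{j-1}$. This adds at most $\mu(S)/a_{j-1}$ members to $\mathcal R$, at a price of at most $\delta_j\mu(S)$. Apply Lemma 6, and use the refined members in class $l$ to bound $\operatorname{opt}(S_l)$. By (3),

$$\sum_l\operatorname{opt}(S_l)\le\tau|\mathcal R|+\mu\big(S\setminus\textstyle\bigcup\mathcal R\big)+2\delta_j\mu(S),$$

and $\sum_l\mu(S_l)\le(1+\delta_j)\mu(S)$.

Give weight 1 to the nonempty $S_l$. If a cluster occurs repeatedly, dropping the repetitions cannot increase $\Phi_S$. By (3) and induction,

$$\min\Phi_S\le\operatorname{opt}(S)+\big(3\delta_j+(1+\delta_j)e_{j-1}\big)\mu(S).$$

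Combine this with (5) and $e_{j-1}\le1$. □

THEOREM 2. *For fixed $n$ there is a randomized algorithm which, for every grid, bounding function and level $y$, proves $y$ with*

$$O\Big(G(y)\log\frac{2M}{G(y)}\Big)$$

*expected evaluations. It is given neither $y$ nor $G(y)$.*

*Proof.* By Lemma 1, we need a covering procedure of cost $O(N)$ and yield $1/2$.

*Choosing the threshold.* Sample $1/\gamma$ points from $\mu$, and evaluate all nodes of rank 0 containing them. There are $2^{O(J^2)}$ such nodes. Let $\mathcal Z$ consist of their values and $-\infty$.

By Chebyshev's inequality, $2^{O(J^2)}$ probes estimate $\rho(X)$ to within $\gamma$ for all thresholds in $\mathcal Z$, except with probability $\gamma$. Choose the largest $z\in\mathcal Z$ whose estimate is at most $9\gamma$, or $-\infty$ if there is none. By (4) the cost is $2^{O(J^7)}$. This is $O(N)$, since $N>\gamma K^{2^{J-1}}$ when $J\ge2$.

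*The descent.* Give the root mass $m_X=1$. For $j=J,\dots,1$, weight each node $S$ of rank $j$ and positive mass, using fresh random choices. Give each child $S_i$ the mass $m_Sx_i$. If $j>1$, round these masses independently and without bias to adjacent multiples of $\delta_{j-1}^2$. At the end, every node of rank 0 and positive mass has been evaluated.

For the masses on any one rank put

$$\Psi=\int\Big|1-\sum_Sm_S1_S\Big|\,d\mu+\sum_Sm_S\,\rho(S)\mu(S).$$

Initially $\Psi=\rho(X)$. Passing to the children does not increase $\mathbb E\Psi$, by the triangle inequality and the definition of $\rho$.

Rounding preserves the mean of the second term. At a point with total mass $u$, it causes a mean absolute error of at most $\delta_{j-1}\sqrt u\le\delta_{j-1}(1+|1-u|)$. So throughout the descent,

$$1+\mathbb E\Psi\le e^\gamma(1+\rho(X)). \tag{6}$$

*The cost.* Positive masses of rank $j\ge1$ are at least $\delta_j^2$. By (6) and $\rho(X)\le2$, their nodes have expected total measure $O(\delta_j^{-2})$. A node $S$ has at most $\Delta_j\mu(S)/\sigma_{j-1}$ children, each costing at most $k_jq_{j-1}$. The expected cost is therefore at most

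$$O(N)\sum_{j\ge1}2^{O(j^7)}K^{-2^{j-1}}=O(N).$$

*The yield.* Suppose $G(y)\le N$, and let $z^-$ be the largest element of $\mathcal Z$ below $y$. At threshold $z^-$ we have $\operatorname{opt}(X)\le\tau N=\gamma$, so $\rho(X)\le8\gamma$ by Lemma 8.

If the estimates are accurate, the chosen threshold thus satisfies $z\ge z^-$ and $\rho(X)\le10\gamma$. By (6), the final $\Psi$ has mean at most $12\gamma$. This $\Psi$ bounds the measure outside the evaluated good nodes, because a point there with total mass $u$ contributes $|1-u|+u\ge1$.

Some good nodes may have values below $y$. Let $\psi(p)$ be the largest value below $y$ of a rank-0 node containing $p$, or $-\infty$ if there is none. Then $z^-$ is the maximum of $\psi$ over the initial sample, and those nodes lie in $\{\psi>z^-\}$. By exchangeability, this set has expected measure at most $\gamma$.

Including the event of inaccurate estimates, the expected measure not covered at level $y$ is at most $14\gamma$. It exceeds $1/2$ with probability at most $28\gamma<1/32$. □

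Since $N\log(2M/N)=O(M)$, the algorithm retains the worst-case order of [10] on a grid with $M$ of order $\varepsilon^{-n/\alpha}$.

### 4.4. REAL CUTS AND ACCELERATING DEVICES

COROLLARY 1. *Let $F$ be isotone, and let $\mathrm{lb}F$ be $\Lambda$-Lipschitz in the box ends for the maximum norm. Suppose a guillotine partition into $N$ boxes, with arbitrary real cuts, has $\mathrm{lb}F\ge f^*-\varepsilon$ on all parts. Given $\Lambda$ and $\xi>0$, the bound $f^*-\varepsilon-\xi$ can be reached with $O(N\log(2+\Lambda w(X)/\xi))$ expected evaluations. For arbitrary partitions the same holds with an extra factor $\ell(N)^{O(1)}$.*

*Proof.* Divide each edge of $X$ into $1+\lfloor\Lambda w(X)/\xi\rfloor$ equal parts. Round all box ends down to this grid, and delete degenerate boxes. The result is a partition, which is guillotine if the original was. Its bounds drop by at most $\xi$. Apply Theorem 2 or Theorem 1. □

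The theorems also accommodate a stopping rule and tests such as the monotonicity test. Call a test *hereditary* if it never rejects a box containing a global minimizer, and rejects all subboxes of a rejected box.

COROLLARY 2. *Let $F$ be isotone, and let the cell $c^*$ contain a global minimizer. Suppose a guillotine partition consists of $N$ grid boxes, each of which is a cell, is rejected by a given hereditary test, or has $\mathrm{lb}F>\mathrm{ub}F(c^*)$. Then an algorithm stops after $O(N\log(2M/N))$ expected evaluations and tests, having verified that all global minimizers lie in the cells it evaluated individually.*

*Proof.* Put $v=+\infty$ on cells and on rejected boxes, and $v=\mathrm{lb}F$ elsewhere. Run the algorithm of Theorem 2. Let $\tilde f$ be the least $\mathrm{ub}F$ of an individually evaluated cell, and stop when $\min\beta>\tilde f$. Every other cell is then rejected or cut off.

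The assumed partition proves a level above $\mathrm{ub}F(c^*)$. The cell $c^*$ can reach this level only by being evaluated itself. So the stopping condition holds once that level is proved. □

## 5. Lower Bounds

Let $X$ be the unit cube with the uniform grid of $M=m^n$ cells. The bounding functions below take only the values 0 and 1, and the level to be proved is 1.

THEOREM 3. *For $2\le N\le M$ and every randomized algorithm, some bounding function with $G(1)\le N$ requires $\Omega(N\log(2M/N))$ expected evaluations.*

*Proof.* Put $b=\lfloor(N/2)^{1/n}\rfloor$. Cut $X$ into $k=b^n=\Omega(N)$ blocks with at least $s=\lfloor m/b\rfloor\ge\frac12(2M/N)^{1/n}$ cells per edge. If $s\le16$, give value 1 exactly to the subboxes of blocks. Then $k$ evaluations are necessary, which proves the claim.

Otherwise cut each block once in the first coordinate, at one of $s-1$ positions chosen independently and uniformly. Give value 1 exactly to the subboxes of the resulting parts.

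Fix the random choices of the algorithm. With $Q$ evaluations it has at most $2^Q$ answer sequences. If a sequence proves the level, each hidden cut is the upper end of a box answered 1. With $q_i$ such boxes in block $i$, the sequence fits at most $\prod q_i\le2^Q$ choices of cuts.

The success probability is thus at most $4^Q/(s-1)^k$. This is at most $1/4$ for $Q\le\frac k4\log(s-1)$. Averaging gives the required instance. □

THEOREM 4. *Let $n\ge3$. For arbitrarily large $M$, with $L=\log M$, the following hold.*

1. *Every deterministic algorithm needs $\Omega(G(1)(L/\log L)^{n-1})$ evaluations for some bounding function.*
2. *Every randomized algorithm needs $\Omega(NL^{n-3}/(\log L)^{n-1})$ expected evaluations for some bounding function for which $N$ possibly overlapping boxes of value 1 cover $X$.*

*Proof.* Take $r$ large, $h=r\lfloor2^{r/n}\rfloor$ and $m=2^{h+r}$. A *shape* is a vector $k$ of nonnegative multiples of $r$ with sum $h$. Its *tiles* are the $2^h$ dyadic boxes with edges $2^{-k_i}$. The number of shapes is $S=\Theta((L/\log L)^{n-1})$, and $S\le2^r$.

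Call a box *small* if its volume is at most $2^{-h-r}$. Distinct tiles meet in at most this volume. So a box that is not small lies in at most one tile, over all shapes.

1\. Answer the first $Q=2^{h+r}-1$ queries by 1 exactly when the box is small. These answers cannot prove the level. For some shape, at most $Q/S$ of the boxes answered 0 lie in its tiles.

Each such box is more than one cell wide in the first coordinate. Cut its tile by a grid hyperplane in that coordinate through the interior of the box. We obtain a guillotine partition with at most $2^h+Q/S\le2^{h+r+1}/S$ parts.

Give value 1 exactly to the small boxes and the subboxes of these parts. This agrees with all the answers. So the algorithm needs at least $2^{h+r}\ge G(1)S/2$ evaluations.

2\. Mark all tiles independently with probability $p=2nh/S$. Give value 1 exactly to the small boxes and the subboxes of marked tiles.

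Each of the $2^{nh}$ dyadic cubes of edge $2^{-h}$ lies in no marked tile with probability at most $e^{-2nh}$. With probability $1-o(1)$, the marked tiles therefore cover $X$ and, by Chebyshev's inequality, number at most $N=4nh2^h$.

A query inspects at most one new mark. After $Q$ queries, the expected volume covered at level 1 is at most $Q(p2^{-h}+2^{-h-r})\le2Qp2^{-h}$. For $Q\le2^h/(8p)$ the success probability is at most $1/4$. Hence some instance with such a cover requires $\Omega(2^h/p)=\Omega(NS/h^2)$ expected evaluations. □

REMARK. These examples arise from regular inclusion functions. Let $d(Y)$ be the least $t\ge0$ such that $Y\subseteq R+[-t,t]^n$ for a grid box $R$ of value 1. For $f=0$, $\alpha\ge1$ and $\theta=1/(3m)$, put

$$F(Y)=[-\min(d(Y),\theta)^\alpha,\ 0].$$

This $F$ is isotone and Lipschitz. It is also $\alpha$-convergent, because $d(Y)\le w(Y)$.

Even off the grid, $F(Y)$ is determined by the values of the $O(1)$ grid boxes whose ends are within $2/m$ of those of $Y$. If $d(Y)<\theta$, one of them has value 1 and contains every cell whose centre is in $Y$. So the lower bounds persist for error $\varepsilon=\theta^\alpha/2$ when arbitrary real boxes may be evaluated.

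## 6. Summary and Conclusions

In fixed dimension, isotonicity alone lets one randomized algorithm match the best guillotine multisection on a given grid to within a factor $O(\log(2M/N))$ in expected evaluations. This factor is optimal. Up to a power of $\log\log N$, the same is possible against every partition into grid boxes, including those that recursive cutting cannot imitate at comparable size. From dimension three on, randomization is necessary for either result.

These are statements about the number of evaluations. The constants are very large, and the procedure of Section 3 may examine exponentially many lists between evaluations, so no practical speed-up is claimed. We have not determined whether the $\log\log N$ factors can be removed, or whether a constant ratio is attainable when the comparison is restricted to midpoint cuts.
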